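\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\P{\mathcal{P}}
\def\ID{\mathbf{1}}
\def\d{\,\mathrm{d}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\avg}{avg}
\let\hat\widehat

\title{Online Learning and Inference for Contextual Bandits without a Reward Model: A Blessing of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
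\maketitle

\begin{abstract}
Online inference for contextual bandits usually relies on a correct model of the rewards. We study how to learn the best linear decision rule, with confidence intervals, when no such model is available. We find that continuous covariates make this problem easier. With $k\ge3$ continuous covariates and an arbitrary bounded measurable baseline reward, a weighted stochastic gradient method has regret $O(T^{1/k}\log^2T)$ for almost every linear treatment effect. With Sobolev smoothness $s$ the exponent is $1/(2s+k)$, whereas nonparametric bandits have exponent $k/(2s+k)$. The bound extends to several arms and to nonlinear effects, where it holds for almost every linear treatment cost. We prove that the exponent is optimal for regret averaged over the effect. We also construct online confidence intervals of length of order $T^{-1/2+1/(4s+2k)}$ with asymptotically exact coverage. The weights exploit the discontinuity that the learner creates at its own decision boundary, and the gain in dimension comes from the smoothing property of the Radon transform.
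\end{abstract}

\section{Introduction}\label{sec:intro}

In the bandit problem of \cite{robbins1952}, an agent learns only from the actions that it takes. When covariates are available, the agent often acts through a linear score: a patient is treated, or a user receives an offer, if a weighted sum of characteristics passes a threshold. Such rules are easy to audit and to deploy. A practitioner wants to learn a good one at little cost and to report how uncertain its coefficients are. Choosing a linear \emph{rule}, however, gives no reason to believe that the \emph{rewards} are linear.

Consider first the linear model $Y_t=X_t^\top\theta^*_{A_t}+\epsilon_t$, with covariate $X_t$, action $A_t$ and reward $Y_t$. \cite{chang2022} analyze the weighted stochastic gradient descent (SGD) recursion
\begin{equation}\label{eq:wsgd}
\theta_t=\theta_{t-1}-\eta_t\,w(\theta_{t-1};X_t,A_t)\,\nabla\ell(\theta_{t-1};X_t,A_t,Y_t),
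\end{equation}
in which the weight may depend on the current rule. They prove asymptotic normality for general positive bounded weights, and they show that constant weights are optimal in linear regression. Their theory assumes that one parameter minimizes the conditional loss at every covariate value. This raises the question of which weights to use, and what can be achieved, when that assumption is dropped.

The difficulty is already present for two arms in the model
\begin{equation}\label{eq:semi}
Y_t=m(X_t)+A_t\,X_t^\top\theta^*+\epsilon_t,
\end{equation}
where the baseline $m$ is unknown. A good policy is nearly a deterministic function of $X_t$, so the action is confounded with the baseline. One remedy is to randomize, and the available guarantees are then of order $\sqrt T$ \citep{krishnamurthy2018}. Another is to estimate the rewards nonparametrically. For $s$-smooth rewards in $k$ dimensions and the usual margin condition, this costs $T^{k/(2s+k)}$ \citep{perchet2013,hu2022}, which approaches linear regret as $k$ grows.

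We show that the typical cost is $T^{1/(2s+k)}$, up to logarithms. This exponent \emph{decreases} with the number of continuous covariates, and it tends to zero even when $s=0$.

The reason is geometric. The gradient of the value of a rule is an integral of the treatment effect over its decision boundary. Data collected under the rule reveal one arm on each side of the boundary, so the gradient can be estimated by extrapolating from both sides. Only integrals of the reward over parallel hyperplanes have to be extrapolated. For most hyperplanes, these integrals have $(k-1)/2$ more derivatives than the reward itself. The remaining obstacle is that the learner chooses its hyperplanes from the data and could be drawn to exceptional ones. We control this with a small random perturbation of the rule and a maximal inequality.

Write $\kappa=2s+k$ and assume $\kappa\ge3$. The contributions are as follows.
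\begin{itemize}
\item We introduce signed weights supported near the decision boundary. The resulting SGD has regret $O(T^{1/\kappa}\log^2T)$ relative to the best linear rule, for any fixed number of arms. The bound holds for almost every linear cost added to the rewards, and also on average over that cost. In \eqref{eq:semi} this means every bounded baseline and almost every $\theta^*$.
\item We prove that the average regret of every policy is at least of order $T^{1/\kappa}$ for some baseline. This holds even in \eqref{eq:semi} with a known covariate distribution.
\item We obtain a centered normal limit and plug-in confidence intervals from the same run. They need no extra exploration and no undersmoothing. In \eqref{eq:semi} with $k\ge 3$, neither the baseline nor the covariate density has to be continuous.
\end{itemize}

Section~\ref{sec:setup} describes the problem and the algorithm. Section~\ref{sec:theory} states the three main theorems. Section~\ref{sec:examples} applies them to linear and nonlinear effects. All proofs are in the appendix.

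\subsection{Related works}

\paragraph{Statistical inference in online decision-making}
\cite{chen2021} and \cite{chang2022} carry the averaged SGD theory of \cite{polyak1992} over to contextual bandits, and \cite{shen2026} allow decaying exploration and dependent data. The guarantees in these papers concern a parametric reward model. \cite{guo2026} treat misspecified models by inverse probability weighting. Their targets are moment parameters such as the least squares projection, which need not define the best linear rule.

\paragraph{Regret with and without a reward model}
Linear rewards allow logarithmic regret \citep{goldenshluger2013,bastani2021}. Regret of order $\sqrt T$, up to logarithms, is known for an arbitrary baseline \citep{greenewald2017,krishnamurthy2018} and relative to a policy class \citep{agarwal2014}. These are worst-case bounds that do not use our conditions on the covariates. \cite{ma2025} obtain the exponent $1/(2s+1)$ at margin exponent one by assuming single-index rewards. We impose no such structure. Our average over costs is a smoothed analysis in the sense of \cite{spielman2004}. \cite{kannan2018} used that idea for linear bandits, perturbing the contexts.

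\paragraph{Decision boundaries and projections}
Surface-integral formulas for the gradient appear in the cube-root theory of \cite{kim1990}. \cite{horowitz1992} improved the cube-root rate by smoothing, and \cite{crippa2024} applies this to treatment thresholds. Extrapolation to a boundary is the regression discontinuity method \citep{hahn2001}, which \cite{narita2021} apply to data produced by algorithms. Higher-order kernels in stochastic optimization go back to \cite{polyak1990}. The smoothing property of the Radon transform is classical \citep{natterer1986}, and the good behavior of most projections is a familiar theme in statistics \citep{diaconis1984,hall1993}. To our knowledge, its consequences for bandit regret and inference, and the exponent $1/(2s+k)$, are new.

\section{Problem Setup}\label{sec:setup}

The arms are $0,\dots,K-1$. The vectors $(X_t,Y_t(0),\dots,Y_t(K-1))$ are i.i.d.\ with law $\P$. At time $t$ the learner sees $X_t$, chooses $A_t$ and observes $Y_t=Y_t(A_t)$. We write $X=(V,Z)\in\R^k\times\R^{p-k}$, where $V$ has a conditional density $q(v\mid z)$. The block $Z$ may be discrete, and its last coordinate is the constant $1$. Let $\mu_a(x)=\E[Y(a)\mid X=x]$.

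A linear rule is $\pi_\theta(x)=\argmax_ax^\top\theta_a$. To identify it, we set $\theta_0=0$ and fix the first coordinate of $\theta_1$ at $1$. We regard $\theta$ as the vector of the remaining $d=(K-1)p-1$ entries, which ranges over a known compact convex set $\Theta\subset\R^d$. The value of a rule and the regret of a policy are
\[
J(\theta)=\E\,\mu_{\pi_\theta(X)}(X),\qquad R_T=T\max_{\theta\in\Theta}J(\theta)-\E\sum_{t=1}^TY_t .
\]

To give a meaning to ``almost every'' environment, we vary a linear cost. Given $\xi\in\R^d$, arrange its entries in the same way into $\xi_0,\dots,\xi_{K-1}\in\R^p$, with zeros in all the fixed positions. Let $\P_\xi$ be the environment with rewards
\[
Y(a)+X^\top\xi_a .
\]
Its value function and regret are denoted by $J_\xi$ and $R_T(\xi)$. The learner knows neither $\P$ nor $\xi$.

\begin{example}[Linear effects with an unknown baseline]\label{eg:linear}
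Let $\mu_a(x)=m(x)+v_1\ID\{a=1\}$ under $\P$. Under $\P_\xi$, the mean reward of arm $a$ is $m(x)+x^\top\theta_a$ with $\theta=\xi$. Thus $\xi$ is the treatment effect parameter, as in \eqref{eq:semi}. For $\xi\in\Theta$, $R_T(\xi)$ is the regret relative to the best of all rules.
\end{example}

\begin{example}[Nonlinear effects]\label{eg:nonlinear}
Let the $\mu_a$ have no parametric form, and let $-x^\top\xi_a$ be the cost of giving treatment $a$ to a unit with covariate $x$. The optimal rule is generally nonlinear. The target is the linear rule with the largest net value.
\end{example}

For $a\ne b$, let $n_{ab}\in\R^k$ be the $V$-part of $\theta_a-\theta_b$, and put
\[
U_{ab}(x,\theta)=\frac{x^\top(\theta_a-\theta_b)}{\|n_{ab}\|},\qquad x_{ab}=\nabla_\theta\{x^\top(\theta_a-\theta_b)\}\in\R^d .
\]
The first quantity is the signed distance to the hyperplane on which $a$ and $b$ tie. Each entry of $x_{ab}$ is zero or, up to sign, a coordinate of $x$. Let $F_{ab}=F_{ab}(\theta,z)$ be the set of $v$ at which $a$ and $b$ tie and beat all other arms, and let $\sigma$ denote surface measure. By Lemma~\ref{lem:gradient}, $J$ is Lipschitz and, for almost every $\theta$,
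\begin{equation}\label{eq:G}
G(\theta):=-\nabla J(\theta)=-\sum_{a<b}\frac1{\|n_{ab}\|}\,\E\int_{F_{ab}}x_{ab}\,(\mu_a-\mu_b)\,q\d\sigma ,
\end{equation}
where the expectation is over $Z$. Consequently $G_\xi:=-\nabla J_\xi$ satisfies
\begin{equation}\label{eq:M}
G_\xi(\theta)=G(\theta)-M(\theta)\xi,\qquad M(\theta)=\sum_{a<b}\frac1{\|n_{ab}\|}\,\E\int_{F_{ab}}x_{ab}x_{ab}^\top\,q\d\sigma .
\end{equation}

Fix $s\ge0$ with $\kappa=2s+k\ge3$. Choose a Lipschitz function $\varphi:\R\to\R$, supported in $[0,1]$, with $\int\varphi=1$ and $\int u^i\varphi(u)\d u=0$ for all integers $1\le i\le\kappa/2$. A suitable polynomial multiple of $u(1-u)$ will do. If the rule $\theta$ produces the observation $\zeta=(X,A,Y)$, we define the \emph{boundary-weighted gradient}
\begin{equation}\label{eq:g}
g(\theta;\zeta)=-Y\sum_{b\ne A}w_{Ab}(\theta;X)\,X_{Ab},\qquad w_{ab}(\theta;x)=\frac{\varphi\big(U_{ab}(x,\theta)/h\big)}{h\,\|n_{ab}\|}.
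\end{equation}
For two arms this is the weighted gradient in \eqref{eq:wsgd} for the loss $\ell=-YX^\top(\theta_A-\theta_{1-A})$. This loss is linear in $\theta$, so all curvature comes from the dependence of the weight and the action on the current rule. The weights take both signs, vanish for most observations, and involve no propensity score.

\paragraph{Boundary-weighted SGD}
The inputs are the horizon $T\ge3$ and a constant $L\ge2$. Let $h$ be the largest power of $2$ not exceeding $T^{-1/\kappa}$, and set
\[
\eta=L^{-3},\qquad \varepsilon=L^{-4}/8,\qquad \delta_j=2L(1-\varepsilon)^j,\qquad N_j=\Big\lceil\frac{C_0\log T}{h\,\delta_j^2}\Big\rceil ,
\]
where $C_0\ge1$ is a sufficiently large constant. Start from any $\theta^{(0)}\in\Theta$. For $j=0,1,\dots$, do the following until $T$ rounds have been played.
\begin{enumerate}
\item In each of the next $N_j$ rounds, draw $W_t$ uniformly from the unit ball of $\R^d$. Put $\tilde\theta_t=\theta^{(j)}+\varepsilon\delta_jW_t$, play $A_t=\pi_{\tilde\theta_t}(X_t)$, and compute $g_t=g(\tilde\theta_t;\zeta_t)$.
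\item Let $\bar g_j$ be the mean of these gradients, and update
\begin{equation}\label{eq:update}
\theta^{(j+1)}=\Pi_\Theta\big(\theta^{(j)}-\mathrm{clip}_{\delta_j}(\eta\,\bar g_j)\big).
\end{equation}
\end{enumerate}
Here $\Pi_\Theta$ and $\mathrm{clip}_\delta$ are the projections onto $\Theta$ and onto the centered ball of radius $\delta$. The algorithm uses $O(Kp)$ memory and $O(Kp)$ operations per round, together with $O(\log T)$ projections in total.

\section{Properties of Boundary-Weighted SGD}\label{sec:theory}

Let $\Theta^+$ be the closed $1/L$-neighborhood of $\Theta$. It contains every rule that the algorithm plays. The constants $c,C,C_0$ depend only on $(K,p,s,L,\varphi)$.

\subsection{Regret}

\begin{assumption}\label{as:tail}
We have $\|Z\|\le L$, and $q(v\mid z)\,\E[e^{Y(a)^2/L}\mid X=(v,z)]\le Le^{-\|v\|^2/L}$ for all $a,v,z$.
\end{assumption}

\begin{assumption}\label{as:class}
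For $\theta\in\Theta^+$ and $a\neq b$, we have $\|\theta\|\le L$ and $\|n_{ab}\|\ge1/L$. If $s>0$, the distance from $n_{ab}$ to the span of $\{n_{al}:l\ne a,b\}$ is also at least $1/L$.
\end{assumption}

\begin{assumption}\label{as:div}
For almost every $\theta\in\Theta^+$, $M(\theta)\succeq I_d/L$.
\end{assumption}

\begin{assumption}\label{as:smooth}
If $s>0$, each function $f$ of the form $x_i\mu_aq$ or $x_ix_jq$ satisfies $\E\int\|\omega\|^{2s}|\hat f(\omega,Z)|^2\d\omega\le L$, where the Fourier transform is taken in $v$.
\end{assumption}

Assumption~\ref{as:tail} allows bounded densities on bounded sets as well as Gaussian covariates. Assumption~\ref{as:class} concerns only the class of rules, and for two arms it just says that $\Theta$ is bounded. Assumption~\ref{as:div} is a covariate diversity condition that does not involve the rewards; Proposition~\ref{prop:div} gives a simple sufficient condition. Assumption~\ref{as:smooth} is the only smoothness condition. It is empty when $s=0$, a choice that is available whenever $k\ge3$.

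\begin{definition}\label{def:Xi}
Let $\Xi$ be the set of $\xi$ with $\|\xi\|\le L$ for which there is $\theta^*=\theta^*(\xi)\in\Theta$ such that, for almost every $\theta\in\Theta^+$,
\begin{equation}\label{eq:curv}
\langle G_\xi(\theta),\theta-\theta^*\rangle\ge\|\theta-\theta^*\|^2/L,\qquad\|G_\xi(\theta)\|\le L\|\theta-\theta^*\| .
\end{equation}
\end{definition}

Condition \eqref{eq:curv} makes $\theta^*$ the unique best linear rule. It plays the role of Assumption~2 in \cite{chang2022}. By \eqref{eq:G} it involves only differences between arms, so it places no restriction on the baseline. In Section~\ref{sec:examples} we verify it for Example~\ref{eg:linear} and dispense with it for Example~\ref{eg:nonlinear}.

\begin{theorem}\label{thm:regret}
Let $\P$ satisfy Assumptions~\ref{as:tail}--\ref{as:smooth}, and let $\theta^{\rm last}$ be the iterate in use at round $T$. Boundary-weighted SGD satisfies
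\[
\int_\Xi R_T(\xi)\d\xi\le C\,T^{1/\kappa}\log^2T,\qquad
\int_\Xi\E\|\theta^{\rm last}-\theta^*(\xi)\|^2\d\xi\le C\,T^{-1+1/\kappa}\log T .
\]
Moreover, for Lebesgue-almost every $\xi\in\Xi$,
\[
\limsup_{T\to\infty}\frac{R_T(\xi)}{T^{1/\kappa}\log^2T}\le C .
\]
\end{theorem}

The proof is in Appendix~\ref{app:regret}. An average of $T$ gradients has variance of order $1/(Th)$. Its squared bias, integrated over rules, is of order $h^{2s+k-1}$. The two are balanced at $h\asymp T^{-1/\kappa}$, and the regret is then of order $1/h$ up to logarithms. When $\kappa>3$, the final perturbations are much smaller than $h$. Most of the observations that carry weight are then far outside the region in which the action is random.

\subsection{Lower bound}

The next theorem shows that no scheme of exploration or weighting improves the exponent.

\begin{theorem}\label{thm:lower}
Consider Example~\ref{eg:linear} with $K=2$, $Z=1$, standard normal noise and $\kappa\ge3$. There are $q$, $\Theta$, $L$ and $c>0$, depending only on $(k,s)$, with the following properties. For every $T\ge3$ and every policy, there is a baseline with $|m|\le1$ such that Assumptions~\ref{as:tail}--\ref{as:smooth} hold, $\Theta\subset\Xi$, and
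\[
\int_\Theta R_T(\xi)\d\xi\ge c\,T^{1/\kappa}.
\]
For every policy and every estimator $\hat\theta$, there is also such a baseline with
\[
\int_\Theta\Big\{T^{1-1/\kappa}\,\E\|\hat\theta-\xi\|^2+T^{-1+2/\kappa}R_T(\xi)\Big\}\d\xi\ge c .
\]
\end{theorem}

The baseline is chosen before $\xi$, so it must be hard for many boundaries at once. Appendix~\ref{app:lower} constructs it as a random wavelet series. The second bound says that a mean squared error of smaller order than $T^{-1+1/\kappa}$ costs regret of order at least $T^{1-2/\kappa}$.

\begin{remark}\label{rem:worst}
For $s=0$ and $k\ge4$, the integral in Theorem~\ref{thm:regret} cannot be replaced by a supremum. Apply Theorem~\ref{thm:lower} with one covariate and $s=1$, and append $k-1$ independent irrelevant covariates. Every policy then has regret at least $cT^{1/3}$ for some bounded baseline and some $\xi$. In these instances the roughness of the baseline is exactly aligned with the optimal boundary.
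\end{remark}

\subsection{Online statistical inference}

Let $\ell$ now denote the index of the last completed batch, and let $N=N_\ell$. With sums taken over that batch, define
\[
\hat H=\frac{d+2}{N\varepsilon\delta_\ell}\sum_tg_tW_t^\top,\qquad
\hat S=\frac hN\sum_tg_tg_t^\top,\qquad
\hat\theta=\theta^{(\ell)}-\hat H^{-1}\bar g_\ell .
\]
These sums can be accumulated online. Although the individual loss has zero Hessian, $\hat H$ recovers the curvature by regressing the gradients on the perturbations.

We say that $\xi\in\Xi$ is a \emph{point of differentiability} if, for some matrix $H$ and some $\alpha>0$,
\begin{equation}\label{eq:diff}
\avg_{\theta\in B(\theta^*,r)}\|G_\xi(\theta)-H(\theta-\theta^*)\|=O(r^{1+\alpha})\qquad(r\to0),
\end{equation}
where the average is over a Euclidean ball. This holds if $J_\xi$ has a H\"older continuous Hessian near $\theta^*$. In Example~\ref{eg:linear} it holds almost everywhere without further assumptions.

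\begin{theorem}\label{thm:clt}
Let $\P$ satisfy Assumptions~\ref{as:tail}--\ref{as:smooth} and $\mathrm{Var}(Y(a)\mid X)\ge1/L$ for all $a$. For almost every point of differentiability $\xi\in\Xi$, as $T\to\infty$,
\[
\sqrt{Nh}\,(\hat\theta-\theta^*)\overset d\to\N(0,H^{-1}SH^{-\top}),\qquad\hat H\overset p\to H,\qquad\hat S\overset p\to S .
\]
Here $Nh\asymp T^{1-1/\kappa}$. With $\nu_a(x)=\E[(Y(a)+x^\top\xi_a)^2\mid X=x]$, the matrix $S$ is the value at $\theta^*$ of
\begin{equation}\label{eq:S}
S(\theta)=\Big(\int\varphi^2\Big)\sum_{a<b}\frac1{\|n_{ab}\|^2}\,\E\int_{F_{ab}}x_{ab}x_{ab}^\top\,(\nu_a+\nu_b)\,q\d\sigma ,
\end{equation}
and it is positive definite.
\end{theorem}

The proof is in Appendix~\ref{app:clt}. Slutsky's lemma gives the following intervals.

\begin{corollary}\label{cor:ci}
In the setting of Theorem~\ref{thm:clt}, let $u\neq0$, and let $z_{\beta/2}$ be the upper $\beta/2$ normal quantile. The interval
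\[
u^\top\hat\theta\pm z_{\beta/2}\sqrt{u^\top\hat H^{-1}\hat S\hat H^{-\top}u/(Nh)}
\]
covers $u^\top\theta^*$ with probability tending to $1-\beta$.
\end{corollary}

\begin{remark}
The limit is centered because, for a fixed environment, the bias is of strictly smaller order than $h^{(\kappa-1)/2}$ at almost every rule. The coverage statement is pointwise in the environment. All our results treat the dimension as fixed, and the constants may grow exponentially with it. We do not know whether the logarithms in Theorem~\ref{thm:regret} are needed.
\end{remark}

\section{Practical Examples}\label{sec:examples}

The results of this section are proved in Appendix~\ref{app:examples}. We begin with a sufficient condition for covariate diversity.

\begin{proposition}\label{prop:div}
Suppose that $q(v\mid z)$ is bounded below by a positive continuous function of $v$, that $\E[ZZ^\top]\succ0$, and that the $V$-parts of $\theta_0,\dots,\theta_{K-1}$ are affinely independent on $\Theta^+$. Then Assumption~\ref{as:div} holds for large enough $L$.
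\end{proposition}

\subsection{Linear effects with an unknown baseline}

\begin{corollary}\label{cor:linear}
In Example~\ref{eg:linear}, let Assumptions~\ref{as:tail}--\ref{as:smooth} hold. After $L$ is enlarged, we have $\Theta\subset\Xi$ and $\theta^*(\xi)=\xi$ on $\Theta$, and almost every $\xi\in\Theta$ is a point of differentiability.
\end{corollary}

For instance, take two arms, an intercept, $k\ge3$ nondegenerate Gaussian covariates and Gaussian noise. Then, for \emph{every} bounded measurable baseline and almost every effect, the regret is $O(T^{1/k}\log^2T)$. The intervals of Corollary~\ref{cor:ci} are asymptotically exact and have length of order $T^{-1/2+1/(2k)}$. As $k$ grows, both exponents approach those of a correctly specified linear model.

\subsection{Nonlinear effects}

In Example~\ref{eg:nonlinear} the value function may have many local maxima, so \eqref{eq:curv} can fail on $\Theta$. For almost every cost it holds near each interior global maximizer, and a short pilot experiment finds such a neighborhood.

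\begin{corollary}\label{cor:global}
Let Assumptions~\ref{as:tail}--\ref{as:smooth} hold, and let $J_\xi$ be twice continuously differentiable near $\Theta$ for every $\xi$. There is an algorithm, consisting of a pilot grid search followed by boundary-weighted SGD, such that
\[
R_T(\xi)=O(T^{1/\kappa}\log^3T)
\]
for almost every $\xi$ with $\|\xi\|\le L$ for which all maximizers of $J_\xi$ over $\Theta$ are interior points.
\end{corollary}

The differentiability condition involves only $q$ and the differences $\mu_a-\mu_b$. No concavity, uniqueness or curvature condition is imposed.

\appendix
\numberwithin{equation}{section}

\section{Notations}

We write $\hat f(\omega)=\int e^{-\mathrm i\omega^\top v}f(v)\d v$. Bandwidths always range over $\{1,\frac12,\frac14,\dots\}$. For a unit vector $e\in\R^k$ and $y\in\R$, the Radon transform is $\mathcal Rf(e,y)=\int_{e^\top v=y}f\d\sigma$. By Fubini's theorem, the Fourier transform of $\mathcal Rf(e,\cdot)$ at $\rho$ is $\hat f(\rho e)$.

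We use the Hardy--Littlewood inequality \citep[Chapter~I]{stein1970}: for $f\in L^2(\R^d)$, the function $\theta\mapsto\sup_{r>0}\avg_{B(\theta,r)}|f|$ has $L^2$ norm at most $C\|f\|_2$.

The \emph{full space} is the space $\R^{d+1}$ of all $(\theta_1,\dots,\theta_{K-1})$, without the normalization of the first coordinate. For each $a$, the differences $\beta_{ab}=\theta_a-\theta_b$, $b\ne a$, form a linear coordinate system on it. The quantities $\pi_\theta$, $J$ and $U_{ab}$ are invariant under positive scaling. A scale-invariant statement that holds almost everywhere in the full space therefore holds almost everywhere on $\Theta^+$.

\section{Proof of the regret bound}\label{app:regret}

Let $G_{\xi,h}(\theta)$ be the mean of $g(\theta;\zeta)$ when $\pi_\theta$ is played in $\P_\xi$. Define the bias and its maximal function by
\[
B_h(\theta)=\ID\{\theta\in\Theta^+\}\sup_{\|\xi\|\le L}\|G_{\xi,h}(\theta)-G_\xi(\theta)\|,\qquad
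\Lambda_h(\theta)=\sup_{r>0}\avg_{B(\theta,r)}B_h .
\]
These functions depend on $\P$ but not on $\xi$.

\begin{lemma}\label{lem:bias}
We have $\sum_hh^{1-\kappa}\int\Lambda_h^2\d\theta\le C$. In particular, $\Lambda_h(\theta)^2=o(h^{\kappa-1})$ as $h\to0$ for almost every $\theta$.
\end{lemma}

\begin{proof}
By the Hardy--Littlewood inequality, it suffices to prove the bound for $B_h$. Fix $a\ne b$, a value of $z$, and a function $f$ of the form $x_i\mu_aq$ or $x_ix_jq$. Put
\[
f_\theta(v)=f(v,z)\prod_{l\ne a,b}\ID\{x^\top\beta_{al}>0\},
\]
and write $U_{ab}=e^\top v-y$, where $e=n_{ab}/\|n_{ab}\|$. Define
\[
\Delta_h(\theta,z)=\int\varphi(u)\,\mathcal Rf_\theta(e,y+hu)\d u-\mathcal Rf_\theta(e,y).
\]
On the support of $w_{ab}$ we have $U_{ab}>0$. There, up to a null set, arm $a$ is played exactly when the product of indicators equals one. Comparing \eqref{eq:g} with \eqref{eq:G}, we see that $B_h$ is at most $C$ times a finite sum of terms $\E|\Delta_h(\theta,Z)|$.

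The function $\Delta_h$ is scale invariant. Its squared integral over $\Theta^+$ is thus at most its squared integral over the bounded set $\{\lambda\theta:1\le\lambda\le2,\ \theta\in\Theta^+\}$ in the full space. Use the coordinates $(\beta_{al})_{l\ne a}$, and fix all of them except $\beta_{ab}$. This fixes the function $f_\theta$.

Let $Q$ be the projection onto the orthogonal complement of $\{n_{al}:l\ne a,b\}$. If $s>0$, Assumption~\ref{as:class} restricts $e$ to $\mathcal S=\{e:\|e\|=1,\ \|Qe\|\ge c\}$. If $s=0$, let $\mathcal S$ be the whole sphere. Write $n_{ab}$ in polar coordinates and replace the intercept of $\beta_{ab}$ by $y$. The Jacobians are bounded, and the remaining variables range over bounded sets. It is therefore enough to bound
\[
\sum_hh^{1-\kappa}\int_{\mathcal S}\int_\R\Delta_h^2\d y\d e
=\frac1{2\pi}\int_{\mathcal S}\int_\R\sum_hh^{1-\kappa}|\hat\varphi(h\rho)-1|^2\,|\hat f_\theta(\rho e)|^2\d\rho\d e ,
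\]
where the equality is Plancherel's theorem in $y$.

The moment conditions give $|\hat\varphi(u)-1|^2\le C\min(1,|u|^\kappa)$. The sum over dyadic $h$ is thus at most $C|\rho|^{\kappa-1}=C|\rho|^{2s}|\rho|^{k-1}$. The last factor is the Jacobian of polar coordinates in $\R^k$, so the display is at most
\[
C\int\|Q\omega\|^{2s}|\hat f_\theta(\omega)|^2\d\omega\le C\int\|Q\omega\|^{2s}|\hat f(\omega,z)|^2\d\omega ,
\]
where the weight is read as $1$ if $s=0$. For the last inequality, note that the indicators in $f_\theta$ depend only on $(I-Q)v$. They commute with the partial Fourier transform in $Qv$, and Plancherel's theorem applies in the other variables.

Finally, take the expectation over $Z$. Use Assumption~\ref{as:smooth} if $s>0$, and Assumption~\ref{as:tail} if $s=0$.
\end{proof}

The next lemma shows that the bias along the whole adaptive trajectory is controlled by the single number $\Lambda_h(\theta^*)$.

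\begin{lemma}\label{lem:oracle}
Let $\xi\in\Xi$ and $\Lambda=\Lambda_h(\theta^*(\xi))$. Let $j_*$ be the first $j$ with $(2/\varepsilon)^d\Lambda>\varepsilon\delta_j$, or $j_*=\infty$ if there is none. With probability at least $1-1/T$:
\begin{enumerate}
\item[(a)] $\|\theta^{(j)}-\theta^*\|\le\delta_j$ for $j\le j_*$, and clipping is inactive for $j<j_*$;
\item[(b)] $\|\theta^{(j)}-\theta^*\|\le C\Lambda$ for $j>j_*$.
\end{enumerate}
Moreover, $R_T(\xi)\le C(h^{-1}\log^2T+T\Lambda^2)$.
\end{lemma}

\begin{proof}
Let $\E_j$ denote expectation given the history before batch $j$. Within a batch the gradients are conditionally i.i.d. By Lemma~\ref{lem:moment} and Bernstein's inequality in each coordinate,
\[
\mathbb P\big(\|\bar g_j-\E_j\bar g_j\|>\varepsilon\delta_j\big)\le2d\exp(-cN_jh\delta_j^2)\le T^{-2}
\]
when $C_0$ is large. We work on the event that no completed batch has such a deviation. It has probability at least $1-1/T$.

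By \eqref{eq:curv} and the choice of $\eta$, for almost every $\theta\in\Theta^+$,
\begin{equation}\label{eq:contract}
\|\theta-\theta^*-\eta G_\xi(\theta)\|\le(1-L^{-4})^{1/2}\|\theta-\theta^*\|\le(1-4\varepsilon)\|\theta-\theta^*\| .
\end{equation}
Suppose that $\|\theta^{(j)}-\theta^*\|\le\delta_j$, which is true for $j=0$. Then $B(\theta^{(j)},\varepsilon\delta_j)\subset B(\theta^*,2\delta_j)$. Hence, for $t$ in batch $j$ and any $f\ge0$,
\begin{equation}\label{eq:ball}
\E_jf(\tilde\theta_t)\le(2/\varepsilon)^d\avg_{B(\theta^*,2\delta_j)}f .
\end{equation}
If $j<j_*$, taking $f=B_h$ gives $\|\bar g_j-\E_jG_\xi(\tilde\theta_t)\|\le2\varepsilon\delta_j$. It follows that $\eta\|\bar g_j\|\le\eta\{L(1+\varepsilon)+2\varepsilon\}\delta_j\le\delta_j$, so clipping is inactive. Since $\E_j\tilde\theta_t=\theta^{(j)}$ and $\Pi_\Theta$ is nonexpansive,
\begin{align*}
\|\theta^{(j+1)}-\theta^*\|&\le\E_j\|\tilde\theta_t-\theta^*-\eta G_\xi(\tilde\theta_t)\|+2\varepsilon\delta_j\\
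&\le\{(1-4\varepsilon)(1+\varepsilon)+2\varepsilon\}\delta_j\le\delta_{j+1}.
\end{align*}
This proves (a) by induction. Step $j$ always has length at most $\delta_j$. All later iterates are therefore within $(1+1/\varepsilon)\delta_{j_*}\le C\Lambda$ of $\theta^*$, which proves (b).

Integrating \eqref{eq:curv} along almost every ray from $\theta^*$, and using continuity, gives $0\le J_\xi(\theta^*)-J_\xi(\theta)\le L\|\theta-\theta^*\|^2$ on $\Theta^+$. A completed batch has $\delta_j^{-2}\le N_j\le T$, so at most $C\log T$ batches are started. Therefore
\[
R_T(\xi)=\E\sum_{t\le T}\{J_\xi(\theta^*)-J_\xi(\tilde\theta_t)\}\le C\sum_jN_j\delta_j^2+CT\Lambda^2+C\le C(h^{-1}\log^2T+T\Lambda^2).\qedhere
\]
\end{proof}

It remains to pass from almost every rule to almost every cost.

\begin{lemma}\label{lem:transfer}
For every measurable $f\ge0$, $\int_\Xi f(\theta^*(\xi))\d\xi\le L^{2d}\int_\Theta f(\theta)\d\theta$.
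\end{lemma}

\begin{proof}
Condition \eqref{eq:curv} is preserved under limits of $(\xi,\theta^*)$, so $\Xi$ is compact and $\theta^*(\cdot)$ is continuous. Let $\xi,\xi'\in\Xi$. By \eqref{eq:M}, Assumption~\ref{as:div} and \eqref{eq:curv}, for almost every $\theta\in\Theta^+$,
\[
\|\xi-\xi'\|/L\le\|G_\xi(\theta)-G_{\xi'}(\theta)\|\le L\|\theta-\theta^*(\xi)\|+L\|\theta-\theta^*(\xi')\| .
\]
Letting $\theta\to\theta^*(\xi)$ shows that $\theta^*(\cdot)$ has an $L^2$-Lipschitz inverse on its range. That inverse multiplies Lebesgue measure by at most $L^{2d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Lemmas~\ref{lem:bias} and~\ref{lem:transfer} give $\int_\Xi\Lambda_h(\theta^*(\xi))^2\d\xi\le Ch^{\kappa-1}$. They also give $\Lambda_h(\theta^*(\xi))^2=o(h^{\kappa-1})$ for almost every $\xi\in\Xi$. Since $Th^{\kappa-1}\le h^{-1}\le2T^{1/\kappa}$, both regret bounds follow from Lemma~\ref{lem:oracle}.

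If round $T$ belongs to batch $j$, then $T\le\sum_{i\le j}N_i\le C\log T/(h\delta_j^2)$. Lemma~\ref{lem:oracle} now gives $\E\|\theta^{\rm last}-\theta^*\|^2\le C\{\log T/(Th)+\Lambda_h(\theta^*)^2\}$. Integrating over $\Xi$ completes the proof.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $d=k$. Let $q$ be a $C^\infty$ density that is supported in $[-3,3]^k$ and positive on $[-2,2]^k$, and let $\Theta=[-1/k,1/k]^k$. The treatment effect is
\[
\tau_\xi(v)=v_1+\xi^\top(v_2,\dots,v_k,1).
\]
For large $L$ and any rule in $\Theta^+$, the part of the boundary over $(v_2,\dots,v_k)\in[-1,1]^{k-1}$ lies in $[-2,2]^k$. Hence Assumptions~\ref{as:tail}--\ref{as:div} hold for all $|m|\le1$ when $L$ is large. Also $\Theta\subset\Xi$, by \eqref{eq:linearG} below. Let $h=2^{-I}$ be as in the algorithm.

\emph{Step 1: a random baseline that does not depend on $\xi$.}
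Take a compactly supported orthonormal tensor wavelet basis of class $C^{\lceil s\rceil}$ \citep{daubechies1992}. Normalize its elements at level $j$ to have the form $\psi_\lambda(v)=\psi(2^jv-i)$, and include the scaling functions in level $0$. Keep the elements of level $j(\lambda)\le I$ whose supports meet $[-3,3]^k$. Set
\[
m=\sum_\lambda a_{j(\lambda)}\,\chi_\lambda\,\psi_\lambda,\qquad a_j=c_1\,2^{-js}\,2^{-(I-j)/2},
\]
where the $\chi_\lambda$ are i.i.d.\ with density $\cos^2(\pi\chi/2)$ on $[-1,1]$.

The derivatives of order $r\le\lceil s\rceil$ of the level-$j$ part are bounded by $Ca_j2^{jr}$. By interpolation, its product with $x_iq$ has Sobolev $H^s$ norm at most $Ca_j2^{js}$. Since $\sum_ja_j2^{js}\le4c_1$, a small $c_1$ ensures that $|m|\le1$ and that Assumption~\ref{as:smooth} holds for every realization.

Let $\mathbb Q_\xi$ be the law of the data, including the learner's randomization, when $m$ is drawn in this way. Let $\bar R(\xi)$ be the corresponding mean regret.

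\emph{Step 2: hiding a change of the effect in the baseline.}
Fix $\xi\in\Theta$ and $0<\delta\le1/k$. Let $\xi'=\xi+(0,\dots,0,\delta)$, so that $\tau_{\xi'}=\tau_\xi+\delta$. Let $D=\ID\{\tau_\xi>0\}$, and let $\tilde D=\sum_\lambda b_\lambda\psi_\lambda$ be its expansion in the retained wavelets.

We have $|b_\lambda|\le C$. Above level $0$, $b_\lambda$ vanishes unless the support of $\psi_\lambda$ meets the hyperplane $\{\tau_\xi=0\}$. Thus at most $C2^{j(k-1)}$ coefficients at level $j$ are nonzero. The wavelet projection reproduces constants, and its kernel is bounded by $Ch^{-k}$ and has range $Ch$. On $[-3,3]^k$ we therefore have $|\tilde D|\le C$, and $\tilde D=D$ wherever $|\tau_\xi|>C_1h$.

Compare the environments $(\xi,m)$ and $(\xi',m-\delta\tilde D)$. The means of arm $a$ differ by $\delta(a-\tilde D)$. The Kullback--Leibler divergence between the two laws of the data is therefore
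\[
\frac{\delta^2}2\,\E_{\xi,m}\sum_{t\le T}\{A_t-\tilde D(V_t)\}^2\le C\delta^2\Big(Th+\frac{R_T(\xi)}h\Big).
\]
Indeed, the expected number of rounds with $|\tau_\xi|\le C_1h$ is at most $CTh$. Any other round contributes only if $A_t\ne D(V_t)$, and it then costs regret at least $C_1h$.

Next compare the laws of $m$ and $m-\delta\tilde D$. The square root of the density of $\chi_\lambda$ has a square-integrable derivative, so a shift by $u$ has squared Hellinger distance at most $Cu^2$. Squared Hellinger distance is subadditive over products. The squared total variation distance between the two laws is thus at most
\[
C\delta^2\sum_\lambda\frac{b_\lambda^2}{a_{j(\lambda)}^2}\le C\delta^2\sum_{j\le I}2^{j(\kappa-1)}2^{I-j}\le C\delta^2h^{1-\kappa}\le C\delta^2Th .
\]
Pinsker's inequality, Jensen's inequality and the triangle inequality now give
\[
d_{\rm TV}(\mathbb Q_\xi,\mathbb Q_{\xi'})\le C\delta\sqrt{Th+\bar R(\xi)/h}.
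\]
Choose $\delta=c_2(Th)^{-1/2}$ with $c_2$ small. Then, for every $\xi\in\Theta$,
\begin{equation}\label{eq:dichotomy}
\bar R(\xi)>Th^2\qquad\text{or}\qquad d_{\rm TV}(\mathbb Q_\xi,\mathbb Q_{\xi'})\le1/2 .
\end{equation}

\emph{Step 3: conclusion.}
Given the history, the policy uses some randomized decision rule at round $t$. The one-round regrets of this rule under $\xi$ and $\xi'$ do not depend on $m$, and their sum is at least
\[
\int_{-\delta<\tau_\xi<0}\min(-\tau_\xi,\tau_\xi+\delta)\,q\d v\ge c\delta^2 .
\]
In the second case of \eqref{eq:dichotomy}, it follows that $\bar R(\xi)+\bar R(\xi')\ge cT\delta^2/2\ge c/h$. In the first case, $\bar R(\xi)>Th^2\ge c/h$ because $\kappa\ge3$. Integrate over the $\xi\in\Theta$ with $\xi'\in\Theta$, which make up at least half of $\Theta$. This gives $\int_\Theta\bar R\ge cT^{1/\kappa}$, so some realization of $m$ satisfies the first claim.

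For the second claim, note that in the second case of \eqref{eq:dichotomy} the mean squared errors of $\hat\theta$ under $\mathbb Q_\xi$ and $\mathbb Q_{\xi'}$ sum to at least $\delta^2/4\ge cT^{-1+1/\kappa}$. In the first case, $\bar R(\xi)\ge cT^{1-2/\kappa}$. Integrate in the same way.
\end{proof}

\section{Proof of asymptotic normality}\label{app:clt}

Let $S_h(\theta)=h\,\E[g(\theta;\zeta)g(\theta;\zeta)^\top]$ when $\pi_\theta$ is played in $\P_\xi$.

\begin{lemma}\label{lem:variance}
For all $\theta^\circ\in\Theta$ outside a null set that does not depend on $\xi$,
\[
\lim_{h,r\to0}\ \avg_{B(\theta^\circ,r)}\|S_h-S(\theta^\circ)\|=0 .
\]
\end{lemma}

\begin{proof}
Both $S_h$ and $S$ are quadratic polynomials in $\xi$, so it suffices to treat finitely many fixed values of $\xi$. By Lemma~\ref{lem:moment}, $S_h$ is uniformly bounded.

We first show that $S_h\to S$ almost everywhere. Expand the square of \eqref{eq:g}. A term containing $w_{ab}w_{al}$ with $b\ne l$ is supported in the intersection of two slabs of width $h$. By Assumption~\ref{as:tail}, it contributes $O(h)$ whenever $n_{ab}$ and $n_{al}$ are not parallel. This holds almost everywhere if $k\ge2$. If $k=1$, then $s>0$ and Assumption~\ref{as:class} forces $K=2$, so no such term occurs.

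The term containing $w_{ab}^2$ equals $\|n_{ab}\|^{-2}\int\varphi(u)^2\Psi(hu)\d u$, where
\[
\Psi(u)=\E\int_{U_{ab}=u}x_{ab}x_{ab}^\top\,\nu_a\,q\prod_{l\ne a,b}\ID\{x^\top\beta_{al}>0\}\d\sigma .
\]
In the full space, changing only the intercept of $\beta_{ab}$ translates the bounded function $\Psi$. Hence $0$ is a Lebesgue point of $\Psi$ for almost every $\theta$. Summing the limits over $(a,b)$ gives \eqref{eq:S}.

Now put $E_{h_0}=\sup_{h\le h_0}\|S_h-S\|$. Almost every $\theta^\circ$ is a Lebesgue point of $S$ and of every $E_{h_0}$, and satisfies $E_{h_0}(\theta^\circ)\to0$ as $h_0\to0$. At such a point, the upper limit of the averages in the statement is at most $E_{h_0}(\theta^\circ)$ for every $h_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Lemma~\ref{lem:transfer}, we may assume that $\theta^*$ avoids the null sets in Lemmas~\ref{lem:bias} and~\ref{lem:variance} and in Assumption~\ref{as:div}. The lower bound on the variance then gives $S\succeq cM(\theta^*)\succ0$.

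The batch sizes grow geometrically and $N_0=o(T)$, so $N\asymp T$. Put $\rho_T=(Nh)^{-1/2}\asymp h^{(\kappa-1)/2}$. Then
\begin{equation}\label{eq:scales}
\delta_\ell\asymp\rho_T\sqrt{\log T},\qquad\Lambda_h(\theta^*)=o(\rho_T),\qquad\delta_\ell^{1+\alpha}=o(\rho_T).
\end{equation}
In particular $j_*>\ell$ for large $T$, so Lemma~\ref{lem:oracle}(a) applies to all completed batches.

Let $j=\ell-i$ with $i\ge0$ fixed. On the event $\|\theta^{(j)}-\theta^*\|\le\delta_j$, equations \eqref{eq:ball}, \eqref{eq:diff} and \eqref{eq:scales} give
\begin{equation}\label{eq:linearize}
\E_j\|G_{\xi,h}(\tilde\theta_t)-H(\tilde\theta_t-\theta^*)\|=o(\rho_T),
\end{equation}
uniformly in $\theta^{(j)}$. Hence $\E_j\bar g_j=H(\theta^{(j)}-\theta^*)+o(\rho_T)$.

\emph{The last iterate.}
Put $\theta=\theta^*+ry$ in \eqref{eq:contract}, divide by $r$, and let $r\to0$ using \eqref{eq:diff}. This gives $\|I_d-\eta H\|\le1-4\varepsilon$, so $H$ is invertible. By Lemma~\ref{lem:moment}, $\bar g_j-\E_j\bar g_j=O_p(\delta_j/\sqrt{\log T})$. The ratios $r_j=\|\theta^{(j)}-\theta^*\|/\delta_j$ therefore satisfy
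\[
r_{j+1}\le\frac{1-4\varepsilon}{1-\varepsilon}\,r_j+o_p(1)\le(1-3\varepsilon)r_j+o_p(1).
\]
Thus $r_\ell\le(1-3\varepsilon)^i+o_p(1)$ for every fixed $i$, which means that $\theta^{(\ell)}-\theta^*=o_p(\delta_\ell)$.

\emph{The last batch.}
Condition on the history before batch $\ell$, on the event $r_\ell\le1$. The pairs $(g_t,W_t)$ are then i.i.d. By Lemma~\ref{lem:variance} and \eqref{eq:ball}, $h\,\E_\ell[g_tg_t^\top]\to S$ uniformly. By Lemma~\ref{lem:moment}, $\|\E_\ell g_t\|\le C$ and $\E_\ell\|g_t\|^4\le Ch^{-3}$. Since $Nh\to\infty$, Lyapunov's theorem and Chebyshev's inequality give
\[
\sqrt{Nh}\,\{\bar g_\ell-H(\theta^{(\ell)}-\theta^*)\}\overset d\to\N(0,S),\qquad\hat S\overset p\to S .
\]
We have $\E W_t=0$ and $\E[W_tW_t^\top]=I_d/(d+2)$. So \eqref{eq:linearize} gives $\E_\ell\hat H=H+o(\rho_T/\delta_\ell)$. Each entry of $\hat H$ has conditional variance at most $C/(Nh\delta_\ell^2)$. Hence $\hat H-H=O_p(\rho_T/\delta_\ell)=o_p(1)$. Finally,
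\[
\hat\theta-\theta^*=(I_d-\hat H^{-1}H)(\theta^{(\ell)}-\theta^*)-\hat H^{-1}\{\bar g_\ell-H(\theta^{(\ell)}-\theta^*)\}.
\]
The first term is $O_p(\rho_T/\delta_\ell)\,o_p(\delta_\ell)=o_p(\rho_T)$. The second gives the stated limit.
\end{proof}

\section{Proofs for the examples}\label{app:examples}

\begin{proof}[Proof of Proposition~\ref{prop:div}]
Replace $q$ in \eqref{eq:M} by its continuous lower bound. By Fatou's lemma, the resulting form $u^\top M(\theta)u$ is lower semicontinuous in $(u,\theta)$. By compactness, it suffices to show that it is positive for $u\ne0$.

Suppose that it vanishes, and arrange $u$ into blocks $u_a$ as we did for $\xi$. By affine independence, each $F_{ab}$ is a nonempty relatively open subset of its hyperplane. So $x^\top(u_a-u_b)$ vanishes on that hyperplane for almost every $z$. Together with $\E[ZZ^\top]\succ0$, this gives $u_a-u_b=\lambda_{ab}(\theta_a-\theta_b)$ for some scalars $\lambda_{ab}$. Summing around any three arms and using affine independence shows that these scalars coincide. The first coordinate of $u_1$ is $0$ and that of $\theta_1$ is $1$. Hence the common scalar is $0$, and $u=0$.
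\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
On $F_{ab}(\theta,z)$ we have $x^\top(\theta_a-\theta_b)=0$. Under $\P_\xi$, the difference between the mean rewards of $a$ and $b$ there is $x_{ab}^\top(\xi-\theta)$. Hence
\begin{equation}\label{eq:linearG}
G_\xi(\theta)=M(\theta)(\theta-\xi).
\end{equation}
Since $I_d/L\preceq M\preceq CI_d$, condition \eqref{eq:curv} holds with $\theta^*=\xi$ after $L$ is enlarged.

For differentiability, write $G_{\xi,h}=G_{0,h}-M_h\xi$. Then $\|M_h-M\|\le B_h$ on $\Theta^+$, and $M_h$ is $Ch^{-2}$-Lipschitz by Lemma~\ref{lem:moment}. For almost every $\xi\in\Theta$ we have $B_h(\xi)\le\Lambda_h(\xi)=o(h)$, by Lebesgue's differentiation theorem, Lemma~\ref{lem:bias} and $\kappa\ge3$. Choosing a dyadic $h\asymp r^{1/3}$ gives
\[
\avg_{B(\xi,r)}\|M-M(\xi)\|\le2\Lambda_h(\xi)+Crh^{-2}=O(r^{1/3}).
\]
So \eqref{eq:diff} holds with $H=M(\xi)$ and $\alpha=1/3$.
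\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:global}]
On the interior of $\Theta$, the map $\Phi=M^{-1}G$ is $C^1$ and $G_\xi=M(\Phi-\xi)$. Let $\mathcal E$ be the null set of rules in Lemma~\ref{lem:bias}. The set $\Phi(\mathcal E)$ is null. By Sard's theorem for $C^1$ maps between spaces of equal dimension, so is the set of critical values of $\Phi$. Fix $\xi$ as in the statement and outside both sets.

Every maximizer $\theta^*$ satisfies $\Phi(\theta^*)=\xi$. It therefore lies outside $\mathcal E$, and its Hessian $-M\nabla\Phi$ is nonsingular, hence negative definite. It follows that there are finitely many maximizers. Moreover, $\max_\Theta J_\xi-J_\xi(\theta)$ is at least a positive multiple of the squared distance from $\theta\in\Theta$ to the nearest one.

For $\lceil T^{1/\kappa}\rceil$ rounds, choose arms uniformly at random. Estimate $J_\xi(\theta)$ by the mean of $KY_t\ID\{A_t=\pi_\theta(X_t)\}$ on a $(1/\log T)$-net of $\Theta$ with $O(\log^dT)$ points. Let $\check\theta$ maximize the estimate. For large $T$, Bernstein's inequality shows that all errors are at most $(\log T)^{-2}$ with probability at least $1-1/T$. On that event, $\check\theta$ is within $O(1/\log T)$ of a maximizer $\theta^*$.

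For the remaining rounds, run boundary-weighted SGD with horizon parameter $T$ on $\Theta\cap B(\check\theta,1/L_T)$, with $L$ replaced by $L_T\ge L$. Choose $L_T\to\infty$ so slowly that $L_T=o(\log T)$ and the constant in Lemma~\ref{lem:oracle} is $O(\log T)$. This choice does not depend on $\P$ or $\xi$. For large $T$, condition \eqref{eq:curv} holds with constant $L_T$ on the $1/L_T$-neighborhood of the new set. The bias on that neighborhood is still bounded by the original $B_h$. Lemma~\ref{lem:oracle} and $\theta^*\notin\mathcal E$ then give regret $O(T^{1/\kappa}\log^3T)$. The pilot and its failure event add $O(T^{1/\kappa})$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:gradient}
Under Assumptions~\ref{as:tail} and~\ref{as:class}, $J_\xi$ is Lipschitz on $\Theta^+$, and \eqref{eq:G} and \eqref{eq:M} hold almost everywhere.
\end{lemma}

\begin{proof}
Fix $z$, and let $n$ be the $V$-part of $\beta\in\R^p$. For $f\in C_c^\infty(\R^k)$ and $n\ne0$, differentiation gives
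\[
\nabla_\beta\int f(v)\ID\{x^\top\beta>0\}\d v=\frac1{\|n\|}\int_{x^\top\beta=0}x\,f\d\sigma .
\]
Both integrals define continuous maps from $f\in L^1((1+\|v\|)\d v)$ to locally integrable functions of $\beta$ on $\{n\ne0\}$. For the surface integral, this follows by integrating first over the intercept. The identity therefore holds in the sense of distributions for all such $f$.

In the full space, $J=\sum_a\E\int\mu_aq\prod_{b\ne a}\ID\{x^\top\beta_{ab}>0\}\d v$. Apply the identity to each $\beta_{ab}$, holding the other $\beta_{al}$ fixed. By Assumption~\ref{as:tail}, the weak derivatives are bounded wherever the $\|n_{ab}\|$ are bounded below. The continuous function $J$ is thus locally Lipschitz there. The chain rule and $x_{ba}=-x_{ab}$ give \eqref{eq:G}, and scale invariance transfers the formula to $\Theta^+$. The same argument applies to $\P_\xi$ and gives \eqref{eq:M}.
\end{proof}

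\begin{lemma}\label{lem:moment}
Under Assumptions~\ref{as:tail} and~\ref{as:class}, for $\|\xi\|\le L$, $\theta\in\Theta^+$ and integers $i\ge1$, we have $\E\|g(\theta;\zeta)\|^i\le i!\,C^ih^{1-i}$. Moreover, $G_{\xi,h}$ is $Ch^{-2}$-Lipschitz on $\Theta^+$.
\end{lemma}

\begin{proof}
We have $(|Y(a)+X^\top\xi_a|\,\|X\|)^i\le i!\,C^i\exp\{Y(a)^2/L+\|X\|^2/(2L)\}$. By Assumption~\ref{as:tail}, the conditional expectation of the exponential, multiplied by $q$, is at most $Ce^{-\|v\|^2/(2L)}$. The integral of this function over any slab of width $h$ is at most $Ch$. Since $w_{ab}$ is supported in such a slab and $|w_{ab}|\le C/h$, the first claim follows.

For the second claim, $w_{ab}(\cdot\,;x)$ is $C\|x\|h^{-2}$-Lipschitz. The actions under $\theta$ and $\theta'$ differ only if $|U_{al}(x,\theta)|\le C\|x\|\,\|\theta-\theta'\|$ for some $a\neq l$. Split this region according to the integer part of $\|x\|$ and apply the same Gaussian bound to each slab. Its contribution to $\|G_{\xi,h}(\theta)-G_{\xi,h}(\theta')\|$ is at most $Ch^{-1}\|\theta-\theta'\|$.
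\end{proof}

\end{document}
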